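# Near-Optimal PAC-Bayes Certificates for Adversarial Risk in Littlestone Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds can certify the adversarial risk of particular trained models. We determine for which hypothesis classes they can do so on every distribution and against every attacker, and at what price. We consider finitely many labels and a countable input space, and allow the prior to depend on the data distribution but not on the sample. For a class of Littlestone dimension $D$ and an arbitrary threat model, we construct a learner whose KL term is $\widetilde O(D)$ with high probability. Its certificate is evaluated on the training data alone. It exceeds the best adversarial risk in the class by $\widetilde O(\sqrt{D/n})$, and by $\widetilde O(D/n)$ in the realizable case. Both rates are worst-case optimal up to logarithms. Consequently, a class is certifiable against every attacker if and only if it is certifiable without an attacker. The construction also yields approximately differentially private robust learning with sample complexity nearly linear in $D$. The best earlier bound known to us, for learning without attacks, is of order $D^5$. Our learners are improper, and we make no claim of computational efficiency.

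## 1 INTRODUCTION

A self-certified learner returns a classifier together with a risk bound computed from its training data. Dziugaite and Roy (2017) showed that PAC-Bayes analysis gives non-vacuous certificates of this kind for neural networks. Mustafa et al. (2024) obtained such certificates for the adversarial risk by combining PAC-Bayes analysis with randomized smoothing. In their experiments, adversarial training barely widened the generalization gap. The prior mattered far more: on CIFAR-10, data-independent priors failed, and 70% of the sample was spent on learning one.

These observations raise a basic question. *Does robustness itself make a classifier expensive to certify, or does the cost disappear with the right prior?* The usual tools do not answer it. Uniform convergence can fail for the adversarial loss even on very simple classes (Montasser et al., 2019), and the robust learners that avoid this failure come with no bound on a KL term.

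In this paper, we answer the question for distribution-free learning with finitely many labels and a countable input space. With a distribution-dependent prior, a class of Littlestone dimension $D$ can be certified as if it were a finite class of size $e^{\widetilde O(D)}$. The bound has no further dependence on the input dimension or the threat model. Classes of infinite Littlestone dimension cannot be certified on all distributions, even without attacks. The dependence of the prior on the distribution is necessary: under Euclidean attacks, a fixed prior can incur a KL term linear in the input dimension already for $D=1$.

Our approach is to construct posteriors that obey Bayes' rule, up to a tiny error, whenever one example is added, although they need not come from any common prior. The same posteriors give robust learners that are differentially private or replicable.

The results are statistical. The learners are improper and not known to be efficient, and we do not obtain new numerical certificates for deep networks.

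## 2 RELATED WORK

**Adversarial Generalization** Viallard et al. (2021), Xiao et al. (2023) and Mustafa et al. (2024) give PAC-Bayes bounds for adversarial losses. They do not characterize when such bounds can be made small. Montasser et al. (2019) showed that VC classes are robustly learnable and that improper learners are necessary. Montasser (2026) and Hanneke and Shaeiri (2026) obtained linear and optimal dependence on the VC dimension. Montasser et al. (2021) learn Littlestone classes robustly from an attack oracle. These learners can be assessed on held-out data, but their analyses provide neither a KL bound nor privacy.

**Existence Of PAC-Bayes Certificates** Distribution-dependent priors were developed by Catoni (2007) and Lever et al. (2013), and Dziugaite and Roy (2018) use private priors. Livni and Moran (2020) proved a limitation of PAC-Bayes bounds for thresholds. Without attacks, the qualitative link between bounded information and Littlestone dimension is known (Pradeep et al., 2022; Moran et al., 2023). The negative half of our characterization follows this line of work. Our contribution is the positive half, for arbitrary attacks and at near-optimal rates.

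**Private And Replicable Learning** Without attacks, finite Littlestone dimension characterizes private learnability (Alon et al., 2019; Bun et al., 2020). Ghazi et al. (2021a) proved a sample bound of order $D^6$, which Lyu (2025) improved to $D^5$. Replicability (Impagliazzo et al., 2022) is closely tied to privacy (Bun et al., 2023). Ghazi et al. (2021b) exhibit a conflict between privacy and robustness for halfspaces, a class of infinite Littlestone dimension.

**Origins Of The Techniques** We use the optimal online predictor of Littlestone (1988). Our rank is inspired by the irreducibility arguments of Ghazi et al. (2021a) and Lyu (2025). Our counting argument resembles the count of minimal sets in closed families by Razborov (1985). Exponential weighting of loss levels comes from McSherry and Talwar (2007). Rogers et al. (2016) showed that approximate privacy bounds information under product distributions, and we prove a variance-sensitive statement of that kind.

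## 3 NEAR-OPTIMAL CERTIFICATES IN AN ADVERSARIAL SETTING

Section 3.1 fixes the notation and Section 3.2 states the main result. Section 3.3 constructs the posteriors, and Section 3.4 turns them into a learner. All proofs are in Appendix A.

### 3.1 Problem Setting

Let $\mathcal X$ be a countable input space, such as $\mathbb Q^d$, and let $\mathcal Y$ be a set of $K\ge2$ labels. A *threat model* assigns an arbitrary set $\mathcal U(x)\subseteq\mathcal X$ to each input. For a classifier $f:\mathcal X\to\mathcal Y$ and an example $z=(x,y)$, the adversarial loss is
$$\ell(f,z):=\mathbb I\big(\exists\,\tilde x\in\mathcal U(x):f(\tilde x)\ne y\big).$$
The choice $\mathcal U(x)=\{x\}$ gives the standard loss.

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$ and let $S\sim P^n$. We write
$$k_S(f):=\sum_{z\in S}\ell(f,z),\qquad \widehat L(f,S):=\frac{k_S(f)}n,\qquad L(f):=\mathbb E_{z\sim P}\,\ell(f,z).$$
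These quantities extend to distributions $Q$ over classifiers by averaging. The point mass at $f$ is $[f]$. The benchmark is $L^*:=\inf_{h\in\mathcal H}L(h)$ for a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$.

Consider complete binary trees whose internal nodes carry inputs, with two different labels on the two edges leaving each node. The *Littlestone dimension* $\operatorname{Ldim}(\mathcal H)$ is the supremum of the depths of such trees in which every root-to-leaf path agrees with some $h\in\mathcal H$. It is at most $\log_2|\mathcal H|$, and it can be finite for infinite classes.

The classical PAC-Bayes bound (Maurer, 2004) applies to $\ell$. For $n\ge8$ and a prior $Q^0$ independent of $S$, with probability at least $1-\delta$, all $Q$ satisfy
$$L(Q)\le \mathrm{KL}^{-1}\Big(\widehat L(Q,S),\ \frac{\mathrm{KL}(Q\|Q^0)+\ln(2\sqrt n/\delta)}{n}\Big).\tag{1}$$
Here $\mathrm{KL}^{-1}(p,t):=\sup\{p'\in[0,1]:\mathrm{KL}(p,p')\le t\}$, with $\mathrm{KL}(p,p')$ the divergence between Bernoulli distributions.

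Whenever $D:=\operatorname{Ldim}(\mathcal H)$ is finite, we take $n\ge\max\{8,2D+1\}$ and $\delta\in(0,1)$, and set
$$\tau:=\frac{\delta}{100n^4},\qquad M:=\frac{36Kn}{\tau},\qquad \Lambda:=(2D+1)\ln M=O\Big((D+1)\ln\frac{Kn}{\delta}\Big).$$
Learners may depend on $\mathcal H,\mathcal U,n,\delta$, but not on $P$. Constants in $O(\cdot)$ are absolute.

### 3.2 PAC-Bayesian Bounds For Arbitrary Threat Models

**Theorem 1 (Main Result).** *Let $\operatorname{Ldim}(\mathcal H)=D<\infty$ and let $\mathcal U$ be any threat model. There is a randomized learner with the following property. For every $P$ there is a prior $Q^0_P$, independent of $S$, such that with probability at least $1-\delta$ the output $f$ satisfies*
$$\mathrm{KL}([f]\,\|\,Q_P^0)\le66\Lambda\tag{2}$$
*and*
$$L(f)\ \le\ \mathrm{KL}^{-1}\Big(\widehat L(f,S),\frac{67\Lambda}{n}\Big)\ \le\ L^*+O\Big(\sqrt{\frac{L^*\Lambda}{n}}+\frac\Lambda n\Big).\tag{3}$$

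The middle term of (3) is the certificate. It does not involve the unknown prior, and all $n$ examples serve for both training and certification. It applies to a single deterministic classifier, which the attacker may know completely. It remains valid if an incomplete verifier supplies only an upper bound on $\widehat L(f,S)$.

The rate is optimal up to logarithms in the worst case over classes of dimension $D$. Indeed, the class of all binary functions on $D$ points has VC and Littlestone dimension $D$, so the classical lower bounds on excess risk apply to it (Devroye et al., 1996, Chapter 14). We do not claim optimality for each individual class.

**Comparison To Related Work** Theorem 1 cannot be obtained by applying results for the standard risk to the adversarial loss class. The following example is in the spirit of Montasser et al. (2019). Take inputs $x_i$ for $i\in\mathbb N$ and $a_I$ for finite $I\subset\mathbb N$. Let $h_I$ be the indicator of $a_I$, and let $\mathcal U(x_i)=\{x_i\}\cup\{a_I:i\in I\}$. This class has $D=1$. However, $\ell(h_I,(x_i,0))=\mathbb I(i\in I)$, so its loss class has infinite VC dimension. In particular, the uniform convergence used by Ghazi et al. (2021a) and Lyu (2025) is unavailable.

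**On The Importance Of The Prior** A packing argument shows that the prior in Theorem 1 must depend on $P$, even when a fixed prior suffices for the standard risk.

**Proposition 1.** *For every $d$ there are a binary class on $\mathbb Q^d$ with $D\le1$ and a threat model of Euclidean balls with the following properties.*

*(a) There is one prior such that every distribution realizable without attacks admits a posterior with standard risk at most $1/4$ and KL term at most $\ln4$.*

*(b) For every prior $Q^0$ there is a $P$ with $L^*=0$ such that $L(Q)\le1/4$ implies $\mathrm{KL}(Q\|Q^0)\ge d/512-2$.*

For this class, Theorem 1 gives a KL term of $O(\ln(n/\delta))$ in every dimension.

### 3.3 Constructing The Posterior

For a temperature $\lambda$, define the Bayes update of $Q$ by an example $z$ as $Q^z(f)\propto Q(f)e^{-\lambda\ell(f,z)}$. Write $S+z$ for the sample with $z$ appended.

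**Theorem 2 (Approximate Bayes Rule).** *Let $D<\infty$. There is a countable class $\mathcal F\supseteq\mathcal H$ for which the following holds. For every threat model and every $\lambda\in(0,1/4]$, one can assign to each sample $S$ of size at most $n$ a distribution $Q_S$ on $\mathcal F$, independent of the order of $S$, such that:*

*(a) $\mathrm{TV}(Q_{S+z},Q_S^z)\le\tau$ for all $z$, whenever $|S|<n$;*

*(b) $Q_S\{f:k_S(f)>k_S^*+\Lambda/\lambda\}\le\tau$, where $k_S^*:=\min_{f\in\mathcal F}k_S(f)$;*

*(c) the support of $Q_S$ has at most $\tau e^{\Lambda}$ elements.*

We now give the construction, identifying each function with its graph. Let $\mathcal F$ consist of the functions $f$ such that every subset of $f$ of size at most $2D+1$ is contained in some $h\in\mathcal H$. For a finite set $B$ of labeled points, let $\mathcal H_B:=\{h\in\mathcal H:B\subseteq h\}$.

**Definition 1 (Cost And Rank).** If $\mathcal H_B\neq\emptyset$, the *cost* of $B$ is
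$$c(B):=2\operatorname{Ldim}(\mathcal H_B)+|B|.$$
We call $B$ *admissible* if $\mathcal H_B\ne\emptyset$ and $c(B)\le2D$. The empty set is admissible. The *rank* $r(f)$ of $f\in\mathcal F$ is the least cost of an admissible $B\subseteq f$. We fix one minimizer $B(f)$ and give $f$ the *weight* $w(f):=M^{r(f)}$.

The weights do not depend on the data, but their sum may be infinite. We therefore keep only some representatives of each set of classifiers.

**Definition 2 (Kernel).** For $F\subseteq\mathcal F$, build $\operatorname{Ker}F$ by going through the ranks $2D,2D-1,\dots,0$. Include $f\in F$ unless $B(g)\subseteq f$ for some included $g$ of higher rank. Let $\nu_F$ be the measure giving mass $w(f)$ to each $f\in\operatorname{Ker}F$.

Write $|\nu|$ for the total mass of a measure. With $F_k(S):=\{f\in\mathcal F:k_S(f)\le k\}$, the posterior is
$$\mu_S:=\sum_{k=0}^\infty e^{-\lambda k}\,\nu_{F_k(S)},\qquad Q_S:=\frac{\mu_S}{|\mu_S|}.\tag{4}$$

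We sketch why this works. However powerful the attacker is, the failure of a classifier to lie in $F_k(S)$ is witnessed by at most $n$ inputs. For nested sets $F\subseteq F'$ with this property, we show that $|\nu_{F'}|\le2M^{2D}$ and that $\nu_F$ is almost the restriction of $\nu_{F'}$ to $F$. If these restrictions were exact, (4) would be an ordinary Gibbs posterior.

### 3.4 Training A Certifiable Classifier

The learner of Theorem 1 chooses its temperature from the training error.

> **Algorithm 1: Self-Certified Robust Learning**
>
> 1. Compute $j\leftarrow k_S^*$ and $\lambda_j\leftarrow\frac14\sqrt{\Lambda/(j+\Lambda)}$.
> 2. Draw $f$ from the posterior (4) at temperature $\lambda_j$.
> 3. Return $f$ and the certificate $\mathrm{KL}^{-1}(\widehat L(f,S),67\Lambda/n)$.

To bound the KL term, we hold $f$ fixed and resample the examples one at a time. By Theorem 2(a), each replacement can be drawn from a slight tilt of $P$. A fresh sample therefore has probability at least $e^{-O(\Lambda)}$ of producing the same $f$, which gives (2).

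## 4 CONSEQUENCES

### 4.1 Private Robust Learning Needs Nearly Linear Sample Size

A learner $A$ is *$(\varepsilon,\delta)$-private* if $\Pr(A(S)\in E)\le e^\varepsilon\Pr(A(S')\in E)+\delta$ for all events $E$ and all samples differing in one example. It is *$\rho$-replicable* if, for every $P$, two runs with independent samples and shared internal randomness agree with probability at least $1-\rho$.

**Theorem 3.** *Let $D<\infty$, let $\mathcal U$ be any threat model, and let $\varepsilon,\rho\in(0,1]$. There are learners with the following guarantees, where each risk bound holds with probability at least $1-\delta$.*

*(a) An $(\varepsilon,\delta)$-private learner with $L(f)\le L^*+O\big(\sqrt{\Lambda/n}+\Lambda/(\varepsilon n)\big)$ for every $P$.*

*(b) An $(\varepsilon,\delta)$-private learner with $L(f)=O\big(\Lambda/(\varepsilon n)\big)$ whenever $L^*=0$.*

*(c) If $\delta\le\rho$, a $\rho$-replicable learner with $L(f)\le L^*+O\big(\Lambda/(\rho\sqrt n)\big)$ for every $P$.*

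| | This work | Lyu (2025) | Ghazi et al. (2021a) |
|---|---|---|---|
| Sample size | $\widetilde O\big(D/(\varepsilon\alpha)\big)$ | $\widetilde O\big(D^5/(\varepsilon\alpha)\big)$ | $\widetilde O\big(D^6/(\varepsilon\alpha^2)\big)$ |
| Attacks | arbitrary | none | none |

Table 1: Private learning to error $\alpha$ in the realizable case.

Linear dependence on $D$ is necessary in the worst case, even without privacy. Together with the known lower bound in Appendix B, Theorem 3 shows that finite Littlestone dimension characterizes private learnability against all threat models.

### 4.2 Attacks Do Not Change Which Classes Are Certifiable

Call $\mathcal H$ *certifiable under $\mathcal U$* if for all $\alpha,\delta\in(0,1)$ there are $n\ge8$ and a possibly randomized learner $S\mapsto Q$ with the following property. For every $P$, some prior independent of $S$ makes the right side of (1) at most $L^*+\alpha$ with probability at least $1-\delta$.

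**Theorem 4.** *The following are equivalent: (i) $\mathcal H$ has finite Littlestone dimension; (ii) $\mathcal H$ is certifiable under every threat model; (iii) $\mathcal H$ is certifiable for the standard loss.*

Network classes that contain all thresholds on $\mathbb Q$ fall on the negative side. Their certificates must exploit a restriction, such as finite precision or a favorable distribution, or use a prior learned from part of the sample. Attacks are not the cause of this obstruction.

### 4.3 Standard Certificates Transfer At Logarithmic Cost

The next statement combines Theorem 1 with a PAC-Bayes form of a lower bound of Feldman and Xiao (2015).

**Corollary 1.** *Suppose there is one prior such that every distribution realizable by $\mathcal H$ without attacks admits a posterior with standard risk at most $1/4$ and KL term at most $\kappa$. Then $D\le8\kappa$. Hence Theorem 1 holds under every threat model with a KL term of $O((\kappa+1)\ln(Kn/\delta))$, relative to a distribution-dependent prior.*

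## A MISSING PROOFS

We prove Theorem 2 first, since the other theorems rest on it.

### A.1 Proof Of Theorem 2

Let $B$ be admissible and let $x\in\mathcal X$. At most one label $y$ makes $\mathcal H_{B\cup\{(x,y)\}}$ nonempty with the same Littlestone dimension as $\mathcal H_B$, because two such labels would give a deeper tree for $\mathcal H_B$. Let $s_B(x)$ be this label if it exists, and a fixed default label otherwise.

**Lemma 1.** *Let $B$ be admissible and let $B\subseteq f\in\mathcal F$. If $f(x)\ne s_B(x)$, then $B\cup\{(x,f(x))\}$ is admissible with cost at most $c(B)-1$. Consequently:*

*(a) $g=s_{B(g)}$ for every $g\in\mathcal F$, so $\mathcal F$ is countable;*

*(b) if $f,g\in\mathcal F$ are distinct and $B(g)\subseteq f$, then $r(f)<r(g)$.*

*Proof.* The enlarged set is a subset of $f$ with at most $2D+1$ elements, so it is contained in a member of $\mathcal H$. The dimension drops by at least one, and the size grows by at most one. The cost therefore drops by at least one. Claim (a) follows from the minimality of $B(g)$. Claim (b) follows by taking $B=B(g)$ and using (a). ∎

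Definition 2 and Lemma 1(b) give two properties of kernels.

- **(K1)** Every $f\in F$ contains $B(g)$ for some $g\in\operatorname{Ker}F$, possibly $g=f$.
- **(K2)** If $f,g\in\operatorname{Ker}F$ and $B(g)\subseteq f$, then $f=g$.

Call $F\subseteq\mathcal F$ *local* if, for every function $g\in\mathcal Y^{\mathcal X}\setminus F$, there is a set of at most $n$ inputs on which no member of $F$ coincides with $g$.

Every $F_k(S)$ with $|S|\le n$ is local. If $g\notin\mathcal F$, use the at most $2D+1$ inputs that witness this. If $k_S(g)>k$, choose one successful attack $\tilde x$ for each example on which $g$ errs. Any function coinciding with $g$ on these inputs errs on the same examples. This is the only property of the adversarial loss that we use, besides its taking values in $\{0,1\}$.

Put $\theta:=2Kn/M=\tau/18$.

**Lemma 2.** *For every local $F$ and every admissible $B$,*
$$\nu_F\{f:B\subseteq f,\ f\ne s_B\}\le\theta M^{c(B)},\qquad \nu_F\{f:B\subseteq f\}\le2M^{c(B)}.$$

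*Proof.* Every $f\in\mathcal F$ containing $B$ has weight at most $M^{c(B)}$. The first inequality therefore implies the second. We prove the first by strong induction on $c(B)$.

We claim that there is a set $A$ of at most $n$ inputs on which at most one member of $\operatorname{Ker}F$ coincides with $s_B$. If $s_B\notin F$, this follows from locality. If $s_B\in F$, then (K1) gives $g\in\operatorname{Ker}F$ with $B(g)\subseteq s_B$. Let $A$ be the set of inputs of $B(g)$, so that $|A|\le 2D\le n$. A kernel member coinciding with $s_B$ on $A$ contains $B(g)$, and so equals $g$ by (K2).

Now consider the kernel members $f\supseteq B$ with $f\ne s_B$. At most one coincides with $s_B$ on $A$, and its weight is at most $M^{c(B)-1}$ by Lemma 1. Each of the others contains a set $B\cup\{(x,y)\}$ with $x\in A$ and $y\ne s_B(x)$. By Lemma 1, any such set that occurs is admissible with cost at most $c(B)-1$. In particular, none occurs when $c(B)=0$. There are at most $n(K-1)$ such sets. By induction, the total weight is at most
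$$\big(1+2n(K-1)\big)M^{c(B)-1}\le\theta M^{c(B)}.\qquad∎$$

Weights are at least one. Taking $B=\emptyset$ thus shows that every nonempty local $F$ satisfies
$$1\le|\operatorname{Ker}F|\le|\nu_F|\le2M^{2D}.\tag{5}$$

**Lemma 3.** *If $F\subseteq F'$ are local, then $\big\|\nu_F-\nu_{F'}|_F\big\|_1\le2\theta|\nu_{F'}|$.*

*Proof.* The left side equals $w(N)+w(N')$, where
$$N:=\operatorname{Ker}F\setminus\operatorname{Ker}F',\qquad N':=(F\cap\operatorname{Ker}F')\setminus\operatorname{Ker}F.$$

Let $f\in N$. By (K1) for $F'$, it contains $B(g)$ for some $g\in\operatorname{Ker}F'$, and $f\ne g=s_{B(g)}$. By Lemma 2 for $F$, the functions assigned to a given $g$ have total weight at most $\theta w(g)$. Hence $w(N)\le\theta|\nu_{F'}|$.

Let $f\in N'$. By (K1) for $F$, it contains $B(g)$ for some $g\in\operatorname{Ker}F$ with $g\ne f$. By (K2) for $F'$, this $g$ is not in $\operatorname{Ker}F'$, so $g\in N$. Lemma 2 for $F'$ gives $w(N')\le\theta w(N)$. ∎

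*Proof of Theorem 2.* By (5), $0<|\mu_S|<\infty$, so $Q_S$ is well defined.

(a) Let $S'=S+z$ and $E_b:=\{f:\ell(f,z)=b\}$, and set $F_{-1}(S):=\emptyset$. We have $F_{k-1}(S)\subseteq F_k(S')\subseteq F_k(S)$, together with
$$F_k(S')\cap E_0=F_k(S)\cap E_0,\qquad F_k(S')\cap E_1=F_{k-1}(S)\cap E_1.$$
Applying Lemma 3 to the two inclusions gives
$$\big\|(\nu_{F_k(S')}-\nu_{F_k(S)})|_{E_0}\big\|_1\le2\theta|\nu_{F_k(S)}|,$$
$$\big\|(\nu_{F_k(S')}-\nu_{F_{k-1}(S)})|_{E_1}\big\|_1\le2\theta|\nu_{F_k(S')}|.$$
Multiplying by $e^{-\lambda k}$ and summing over $k$, we obtain
$$\big\|\mu_{S'}-e^{-\lambda\ell(\cdot,z)}\mu_S\big\|_1\le2\theta\big(|\mu_S|+|\mu_{S'}|\big).$$
Since $\theta\le1/18$, this implies $|\mu_{S'}|\le2|\mu_S|$, so the right side is at most $6\theta|\mu_S|$. Finite nonzero measures satisfy $\mathrm{TV}(a/|a|,b/|b|)\le\|a-b\|_1/|b|$. Taking $b=e^{-\lambda\ell(\cdot,z)}\mu_S$ yields $\mathrm{TV}(Q_{S'},Q_S^z)\le6\theta e^\lambda\le\tau$.

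(b) By (5), $|\mu_S|\ge e^{-\lambda k_S^*}/(1-e^{-\lambda})$. The levels $k>k_S^*+\Lambda/\lambda$ contribute at most $2M^{2D}e^{-\lambda k_S^*-\Lambda}/(1-e^{-\lambda})$. The ratio is at most $2/M\le\tau$.

(c) There are at most $n+1$ distinct sets $F_k(S)$. By (5), the support has size at most $2(n+1)M^{2D}\le\tau M^{2D+1}=\tau e^\Lambda$. ∎

### A.2 Proof Of Theorem 1

We first analyze a fixed temperature.

**Lemma 4.** *Fix $P$ and $\lambda\in(0,1/4]$. Let $J$ be the law of $(S,f)$ with $S\sim P^n$ and $f\sim Q_S$, and let $Q^0_\lambda:=\mathbb E_SQ_S$. With $J$-probability at least $1-19n^3\tau$,*
$$k_S(f)\le k_S^*+\Lambda/\lambda,\tag{6}$$
$$nL(f)\le3\big(k_S(f)+\Lambda\big),\tag{7}$$
$$\ln\frac1{Q_\lambda^0(f)}\le14\Lambda+54\lambda^2nL(f).\tag{8}$$
*Moreover, $\mathbb E_S\mathrm{TV}(Q_S,Q^0_\lambda)\le2n\tau+2\lambda\sqrt n$.*

*Proof.* By Theorem 2(b), inequality (6) fails with probability at most $\tau$. The rest of the proof has five steps.

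**Step 1: resampling.** For a sample $T$ of size $n-1$ and $f\in\mathcal F$, define
$$u(z):=\frac{e^{-\lambda\ell(f,z)}}{\mathbb E_{g\sim Q_T}e^{-\lambda\ell(g,z)}},\qquad \varphi_{T,f}(z):=\frac{u(z)}{\mathbb E_Pu}.$$
Then $e^{-\lambda}\le u\le e^\lambda$, and $\varphi_{T,f}\ge e^{-2\lambda}$ is a density with respect to $P$. Since $e^{-\lambda\ell}=1-(1-e^{-\lambda})\ell$, we have $|u(z)-1|\le\lambda e^\lambda|\ell(f,z)-\ell(Q_T,z)|$. Using $e^{4\lambda}\le3$, we get
$$\operatorname{Var}_P(\varphi_{T,f})\le3\lambda^2\min\{1,\ L(f)+L(Q_T)\}.\tag{9}$$

Draw $(S^0,f)\sim J$. For $i=1,\dots,n$, let $T_i$ be $S^{i-1}$ without its $i$th entry, and put $\varphi_i:=\varphi_{T_i,f}$. Form $S^i$ by filling that entry with a draw $z_i\sim\varphi_iP$.

Let $J_i$ be the law of $(S,f)$ when $S\sim P^n$ and $f\sim Q_T^z$, where $z$ is the $i$th entry of $S$ and $T$ is the rest. By Theorem 2(a), $\mathrm{TV}(J,J_i)\le\tau$. The mass function of $J_i$ is $P^{n-1}(T)\,Q_T(f)\,P(z)\,u(z)$. Step $i$ therefore resamples $z$ from its conditional law under $J_i$, and so preserves $J_i$. Thus step $i$ moves $J$ by at most $2\tau$ in total variation. By induction,
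$$\mathrm{TV}\big(\operatorname{Law}(S^i,f),\,J\big)\le2i\tau.\tag{10}$$

**Step 2: proof of (7).** Given the past, $\ell(f,z_i)=1$ with probability at least $e^{-1/2}L(f)$. Since $(1-e^{-1})e^{-1/2}\ge1/3$, it follows that
$$\mathbb E\exp\big(nL(f)/3-k_{S^n}(f)\big)\le1.$$
By Markov's inequality, $e^{-\Lambda}\le\tau$ and (10), inequality (7) fails under $J$ with probability at most $(2n+1)\tau$.

**Step 3: a deterministic risk bound.** Let $L^\circ:=\inf_{g\in\mathcal F}L(g)$, and fix $g^\circ\in\mathcal F$ with $L(g^\circ)\le L^\circ+1/n$. We have $\mathbb Ee^{k_S(g^\circ)}\le e^{2nL^\circ+2}$ and $\Lambda\ge2+\ln(1/\tau)$. Hence $k_S^*\le2nL^\circ+\Lambda$ except with probability $\tau$. Together with (6) and (7), this gives
$$nL(f)\le V:=6nL^\circ+6\Lambda+3\Lambda/\lambda$$
except with $J$-probability $5n\tau$.

By Markov's inequality, $Q_S\{g:nL(g)>V\}\le1/n$ except with probability $5n^2\tau$ over $S$, and then $nL(Q_S)\le V+1$. By Theorem 2(c), $Q_S(f)\ge e^{-\Lambda}$ except with probability $\tau$. Call a pair $(S,f)$ *good* if
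$$nL(f)\le V,\qquad nL(Q_S)\le V+1,\qquad Q_S(f)\ge e^{-\Lambda}.$$
Under $J$, a pair is good except with probability $11n^2\tau$. By (10), all of $(S^1,f),\dots,(S^n,f)$ are good except with probability $13n^3\tau$.

**Step 4: proof of (8).** Suppose all these pairs are good. Since $Q_{T_i}\le e^\lambda Q_{T_i}^{z_i}$, Theorem 2(a) gives
$$nL(Q_{T_i})\le e^\lambda\big(nL(Q_{S^i})+n\tau\big)\le e^{1/4}(V+2)\le2V.$$
By (9), $\sum_i\operatorname{Var}_P(\varphi_i)\le9\lambda^2V$.

Given $(S^0,f)$, the density of $S^n$ with respect to $P^n$ is $\Phi:=\prod_i\varphi_i(z_i)$. The product $\prod_i\big(\varphi_i(z_i)/\mathbb E_P\varphi_i^2\big)$ has mean one, so it exceeds $e^\Lambda$ with probability at most $\tau$. Also, $\mathbb E_P\varphi_i^2\le\exp(\operatorname{Var}_P\varphi_i)$. The event
$$\mathcal E:=\big\{\Phi\le e^{\Lambda+9\lambda^2V},\ \ Q_{S^n}(f)\ge e^{-\Lambda}\big\}$$
therefore has probability at least $1-14n^3\tau$. On the other hand, a change of measure and Markov's inequality give
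$$\Pr(\mathcal E\mid S^0,f)\le e^{\Lambda+9\lambda^2V}P^n\{S:Q_S(f)\ge e^{-\Lambda}\}\le e^{2\Lambda+9\lambda^2V}Q^0_\lambda(f).$$
So $\mathcal E$ and $\{Q_\lambda^0(f)<e^{-3\Lambda-9\lambda^2V}\}$ occur together with probability at most $\tau$. Except with probability $15n^3\tau$, we conclude that
$$\ln\frac{1}{Q^0_\lambda(f)}\le3\Lambda+9\lambda^2V\le14\Lambda+54\lambda^2nL^\circ.$$
The classifier $f$ has the same marginal law as under $J$, and $L^\circ\le L(f)$. This proves (8). The failure probabilities of (6)–(8) sum to at most $19n^3\tau$.

**Step 5: total variation.** By the chain rule, the inequality $\mathrm{KL}\le\chi^2$ and (9), the conditional law of $S^n$ given $(S^0,f)$ has divergence at most $3\lambda^2n$ from $P^n$. By Pinsker's inequality, the law of $(S^n,f)$ is within $2\lambda\sqrt n$ of $P^n\otimes Q^0_\lambda$. The last claim now follows from (10). ∎

*Proof of Theorem 1.* We use Algorithm 1 and the prior
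$$Q^0_P:=\frac1{n+1}\sum_{j=0}^nQ^0_{\lambda_j}.$$
By a union bound over the $n+1$ temperatures, (6)–(8) hold at the selected temperature except with probability $38n^4\tau=0.38\,\delta$.

Write $j=k_S^*$ and $\lambda=\lambda_j$. By (6) and (7),
$$\lambda^2nL(f)\le3\lambda^2(j+\Lambda)+3\lambda\Lambda\le\tfrac{15}{16}\Lambda.$$
Then (8) gives $\ln(1/Q^0_P(f))\le65\Lambda+\ln(n+1)\le66\Lambda$, which is (2). Apply (1) with failure probability $\delta/2$. Since $\ln(4\sqrt n/\delta)\le\Lambda$, we obtain the first inequality in (3).

For the second, fix $h\in\mathcal H$ with $L(h)\le L^*+1/n$. We have the following three bounds.

- By Bernstein's inequality, $j\le k_S(h)\le nL(h)+\sqrt{2nL(h)\Lambda}+\Lambda$ except with probability $\tau$.
- By (6), $k_S(f)\le j+4\sqrt{j\Lambda}+4\Lambda$.
- By the refined Pinsker inequality, $\mathrm{KL}^{-1}(p,t)\le p+\sqrt{2pt}+2t$.

In passing from $L^*$ to $j/n$, then to $\widehat L(f,S)$, and then to the certificate, the square root thus increases by $O(\sqrt{\Lambda/n})$ each time. Squaring gives (3). The total failure probability is at most $0.38\delta+0.5\delta+\tau\le\delta$. ∎

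### A.3 Proof Of Theorem 3

We use the standard exponential-clock form of correlated sampling.

**Lemma 5.** *Attach independent standard exponential variables $\xi_f$ to the elements of a countable set. Sample from a finitely supported $Q$ by returning $\arg\min_f\xi_f/Q(f)$. With shared clocks, the samples from $Q$ and $Q'$ both equal $f$ with probability at least $\min\{Q(f),Q'(f)\}/(1+\mathrm{TV}(Q,Q'))$. In particular, they differ with probability at most $2\,\mathrm{TV}(Q,Q')$.*

*Proof.* Write $a_f=\min\{Q(f),Q'(f)\}$ and $b_f=\max\{Q(f),Q'(f)\}$. Both samples equal $f$ if $\xi_f/a_f<\xi_g/b_g$ for all $g\ne f$. This event has probability $a_f/(a_f+\sum_{g\ne f}b_g)\ge a_f/\sum_gb_g$. Finally, $\sum_gb_g=1+\mathrm{TV}(Q,Q')$ and $\sum_fa_f=1-\mathrm{TV}(Q,Q')$. ∎

*Proof of Theorem 3.* Each learner draws $f\sim Q_S$ at a fixed temperature. For neighboring samples $T+z$ and $T+z'$, Theorem 2(a) gives
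$$Q_{T+z}(E)\le Q_T^z(E)+\tau\le e^{2\lambda}Q_T^{z'}(E)+\tau\le e^{2\lambda}Q_{T+z'}(E)+3\tau.$$
The learner is thus $(2\lambda,3\tau)$-private.

Inequalities (1) and (8), together with Pinsker's inequality, give $L(f)\le\widehat L(f,S)+O(\lambda+\sqrt{\Lambda/n})$. Hoeffding's inequality gives $k_S^*/n\le L^*+O(\sqrt{\Lambda/n})$. Using (6) and the same failure probabilities as above, with probability at least $1-\delta$,
$$L(f)\le L^*+O\Big(\lambda+\frac{\Lambda}{\lambda n}\Big).\tag{11}$$

(a) Take $\lambda=\frac14\min\{\varepsilon,\sqrt{\Lambda/n}\}$ in (11).

(b) Take $\lambda=\varepsilon/4$. If $L^*=0$, then $k_S^*=0$ almost surely, and (6) and (7) give the claim.

(c) Take $\lambda=\rho/(16\sqrt n)$ and sample as in Lemma 5. By Lemmas 4 and 5, two runs differ with probability at most $8n\tau+8\lambda\sqrt n\le\rho$. The risk bound follows from (11). ∎

### A.4 Proof Of Theorem 4

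Theorem 1 shows that (i) implies (ii), and (iii) is a special case of (ii). To show that (iii) implies (i), we adapt the known reduction from stability to privacy (Bun et al., 2020, 2023).

Let $c_0$ be the constant of Theorem 5. Apply (iii) with $\alpha=c_0/8$ and $\delta=1/4$, and let $n$ be the resulting sample size. Fix a finite $\mathcal X'\subseteq\mathcal X$ and a realizable $P$ with inputs in $\mathcal X'$. With probability at least $1/2$, bound (1) is valid and at most $\alpha$. Call such a run *successful*. Since $\mathrm{KL}^{-1}(p,t)\ge1-e^{-t}$, a successful run has $L(Q)\le\alpha$ and $\mathrm{KL}(Q\|Q^0)\le n$. Restricting all classifiers to $\mathcal X'$ preserves both inequalities and leaves finitely many classifiers.

Put $G:=e^{4(n+1)}$. On a successful run, let $\widetilde Q$ be the restriction of $Q$ to
$$\{f:L(f)\le4\alpha,\ \ Q(f)\le G\,Q^0(f)\}.$$
On other runs, let $\widetilde Q=0$. Markov's inequality and the bound $\mathbb E_Q(\ln(Q/Q^0))_+\le\mathrm{KL}(Q\|Q^0)+1$ give $\mathbb E|\widetilde Q|\ge1/4$. For two independent runs, the Cauchy–Schwarz inequality then gives
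$$\mathbb E\sum_f\min\{\widetilde Q(f),\widetilde Q'(f)\}\ge\sum_{f:Q^0(f)>0}\frac{(\mathbb E\widetilde Q(f))^2}{G\,Q^0(f)}\ge\frac1{16G}.$$

Let $\gamma:=1/(64G)$. By Lemma 5, two runs with shared clocks return the same classifier of risk at most $4\alpha$ with probability at least $2\gamma$. Hence, with probability at least $\gamma$ over the clocks, some such classifier has conditional output probability at least $\gamma$.

Now draw $O(1/\gamma)$ independent families of clocks. For each family, run the learner on fresh batches and apply Lemma 6(a) to the outputs. With probability at least $1-c_0/2$, the combined list of $O(1/\gamma^2)$ classifiers contains one of risk at most $4\alpha=c_0/2$. Select from this list on another fresh batch, using Lemma 6(b).

The result has risk at most $c_0$ with probability at least $1-c_0$. Each example enters only one private mechanism, so the procedure can be made $(c_0,\delta')$-private with $m\le C_n\ln(2/\delta')$ examples, where $C_n$ depends only on $n$. For small enough $\delta'$ we have $\delta'\le c_0/m^3$. Since $m$ does not depend on $\mathcal X'$, Theorem 5 bounds the Littlestone dimension of all finite restrictions of $\mathcal H$ uniformly. This proves (i). ∎

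### A.5 Proof Of Proposition 1

Let $N:=\lfloor e^{d/256}\rfloor$. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_N\in\{\pm1\}^d$ with $|\langle v_a,v_b\rangle|\le d/8$ for $a\ne b$. Let $\mathcal U(x)$ be the open ball in $\mathbb Q^d$ of radius $R=\frac54\sqrt d$ around $x$, so that $(2R)^2=6.25d$. For $a\ne b$,
$$\|2v_a-2v_b\|^2\ge7d,\qquad\|2v_a+v_a\|^2=9d,\qquad\|2v_a+v_b\|^2\le5.5d.$$
Thus the balls $\mathcal U(2v_a)$ are pairwise disjoint, and $\mathcal U(2v_a)$ meets $\mathcal U(-v_b)$ exactly when $a\ne b$. Let $h_a$ be the indicator of $\mathcal U(2v_a)$. A single positive label identifies $a$, so this class has $D\le1$.

(a) Let the prior label each ball $\mathcal U(2v_a)$ with 1 independently with probability $1/4$, and label everything else 0. Condition on the target ball having label 1. This costs $\ln4$ and leaves error probability at most $1/4$ at every input.

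(b) Let $P_a$ be uniform on $(2v_a,1)$ and $(-v_a,0)$. Let $G_a$ be the set of classifiers with zero adversarial risk on $P_a$. It contains $h_a$, so $L^*=0$. The sets $G_a$ are pairwise disjoint, so $Q^0(G_a)\le1/N$ for some $a$. For this $a$, the condition $L(Q)\le1/4$ forces $Q(G_a)\ge1/2$. By data processing,
$$\mathrm{KL}(Q\|Q^0)\ge\tfrac12\ln N-\ln2\ge d/512-2.\qquad∎$$

### A.6 Proof Of Corollary 1

Take a Littlestone tree of depth $t\ge1$ and a uniformly random root-to-leaf path. Let $m(f)$ count the standard errors of $f$ along the path. For fixed $f$, each step is an error with conditional probability at least $1/2$, so $\mathbb Ee^{t/2-m(f)}\le e^{t/8}$.

The uniform distribution on the examples of the path is realizable. Let $Q$ be the posterior that the hypothesis provides for it. The Donsker–Varadhan inequality gives
$$t/4\le\mathbb E_{f\sim Q}[t/2-m(f)]\le\kappa+\ln\mathbb E_{f\sim Q^0}e^{t/2-m(f)}.$$
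Averaging over the path and applying Jensen's inequality yields $t/4\le\kappa+t/8$. Hence $D\le8\kappa$. ∎

## B BACKGROUND RESULTS

The following results are needed only for the negative halves of the characterizations in Section 4.

**Theorem 5** (Alon et al., 2019, for two labels; Fioravanti et al., 2024, in general). *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose a $(c_0,c_0/m^3)$-private learner uses $m$ examples and, on every distribution realizable by $\mathcal H$, has standard risk at most $c_0$ with probability at least $1-c_0$. Then $m=\Omega(\log^*\operatorname{Ldim}(\mathcal H))$.*

**Lemma 6.** *Let $\varepsilon,\delta',\gamma,\alpha,\beta\in(0,1)$.*

*(a) (Bun et al., 2016.) There is an $(\varepsilon,\delta')$-private algorithm that takes $O\big(\ln(2/(\gamma\beta\delta'))/(\gamma\varepsilon)\big)$ independent draws from a discrete distribution and returns a list of $O(1/\gamma)$ items. With probability at least $1-\beta$, the list contains every item of probability at least $\gamma$.*

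*(b) (Kasiviswanathan et al., 2011.) For any list of $N$ classifiers, there is an $(\varepsilon,0)$-private algorithm that uses $O\big(\ln(2N/\beta)(\alpha^{-2}+(\alpha\varepsilon)^{-1})\big)$ examples. With probability at least $1-\beta$, it returns a classifier whose standard risk is within $\alpha$ of the best in the list.*
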